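# Singular Port-Hamiltonian Systems Under Arbitrary Passive Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandberg, Hassan, and Wu showed that a singular port-Hamiltonian source converges to a prescribed ellipsoid when it feeds a static, strictly passive load, and they left dynamic loads open. We treat arbitrary passive loads, for a family of sources that contains their singular system and both of its regularizations. We give conditions on two scalar gains under which every solution with nonzero initial state converges under every passive load, and a further condition for finite-time convergence. When the input matrix has full row rank, these conditions are also necessary. The singular and saturated systems violate them, and their single-phase steady state is unstable under every stable linear load that is reactive at the operating frequency. The linear boundary layer converges exponentially under all passive loads, subject to an explicit energy threshold when it starts inside the ellipsoid. Two changes to it yield a continuous source that reaches the ellipsoid in finite time from every nonzero state, under every passive load, and with no rank assumption.

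## I. Introduction

Sandberg, Hassan, and Wu [1] recently explained how an inverter controller with a port-Hamiltonian structure [2] can deliver power forever. Their model has an input matrix that is singular on an ellipsoid $\mathcal S$. It obeys a passivity inequality off $\mathcal S$ and acts as an energy source on $\mathcal S$.

Their convergence result concerns static loads $u=-K(y)y$ with $K$ uniformly positive definite. Every nonzero state then converges to $\mathcal S$, and does so in finite time if the input matrix is invertible [1, Props. 2–3]. They also derive dissipation inequalities for two regularizations [1, Thms. 1–2]. Dynamic loads appear in one simulation, and their stability analysis is posed as an open problem. The usual passivity argument does not settle it, because a dynamic load can draw unlimited energy from the source and return it later.

We work within dissipativity and port-Hamiltonian theory [3], [4], and allow storage functions with no lower bound, as in cyclo-dissipativity [5]. Related work includes orbital stabilization by pumping and damping [6], the dissipativity analysis of coupled oscillators [7], and an almost globally stable port-Hamiltonian oscillator connected to an ideal grid [8]. Transversal passivity [9] also addresses convergence to manifolds, but it is local and uses port errors in the supply rate. Our main theorem assumes only that the net energy the load can release is bounded.

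The paper makes three contributions.

1. *Convergence under every passive load:* We give sufficient conditions for asymptotic and for finite-time convergence, valid for any input matrix. For input matrices of full row rank they are necessary. If, in addition, the damping is isotropic and the load has positive initial energy, our bound on the reaching time is the exact worst case (Theorem 1 and Corollary 1).
2. *The three systems of [1]:* Under stable linear loads, the singular and saturated systems with constant interconnection and input matrices are locally stable if the steady-state power is always positive, and unstable if it is ever negative (Theorem 2). The linear boundary layer converges exponentially under any passive load, subject to an energy threshold inside $\mathcal S$. For smooth time-invariant data and input-to-state stable passive loads, it converges from almost every initial state (Theorem 3).
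3. *A continuous finite-time source:* A modified boundary layer extends the finite-time convergence of [1, Prop. 3] to all passive loads and all input matrices (Theorem 4).

Section II defines the sources and loads, and Section III proves the main theorem. Section IV applies it to specific gains. Section V revisits the examples of [1], and Section VI lists open questions.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $a^+:=\max\{a,0\}$, and $\preceq$ is the semidefinite order. Along a solution we write $\sigma(t)$ for $\sigma(x(t))$. Differential relations hold almost everywhere.

## II. Port-Hamiltonian Sources and Loads

### A. A Class of Sources

For $Q\succ0$, let
$$\sigma(x):=\tfrac12(x^\top Qx-1),\qquad \mathcal S:=\{x:\sigma(x)=0\},\qquad H(x):=\tfrac12\sigma(x)^2 .$$
We study the systems
$$\dot x=[\bar J(x,t)-\rho(\sigma)R(x,t)]Qx+\phi(\sigma)\bar B(x)u,\qquad y=\bar B(x)^\top Qx, \tag{1}$$
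with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. The matrices $\bar J=-\bar J^\top$, $R=R^\top$, and $\bar B$ are continuous. As in [1], $R$ is bounded and uniformly positive definite, which we write as
$$\alpha_1Q\preceq QR(x,t)Q\preceq\alpha_2Q,\qquad 0<\alpha_1\le\alpha_2 .$$
The damping is *isotropic* if $\alpha_1=\alpha_2$. We say that $\bar B$ *has rank $n$* if this holds at every $x$.

Let $\mathcal I_-:=(-\frac12,0)$ and $\mathcal I_+:=(0,\infty)$. The gains $\rho,\phi:[-\frac12,\infty)\to\mathbb R$ vanish at $0$ and have the sign of their argument on $\mathcal I_\pm$. The function $\rho$ is continuous. The function $\phi$ is continuous except possibly at $0$, and it is bounded on $[1,\infty)$.

**Example 1.** The singular, saturated, and linear boundary layer systems of [1] have $\rho(s)=s$ and, for $s\ne0$ and a parameter $M>0$,
$$\phi_{\rm sing}(s)=\frac1s,\qquad \phi_{\rm sat}(s)=\frac{\operatorname{sign}s}{\max\{|s|,M^{-1}\}},\qquad \phi_{\rm lin}(s)=\frac{s}{\max\{s^2,M^{-2}\}} .$$

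A *solution* is a pair $(x,u)$ that satisfies (1) on $[0,\infty)$, with $x$ locally absolutely continuous and $u$ locally integrable. Like [1], we take existence of closed-loop solutions for granted. Uniqueness is not needed, and our estimates also hold on shorter time intervals.

**Remark 1.** The convention $\phi(0)=0$ gives the sliding motion $\dot x=\bar JQx$ of [1]. For $\phi_{\rm sing}$ and $\phi_{\rm sat}$, the Filippov velocities on $\mathcal S$ have the form $\bar JQx+\lambda\bar Bu$, and tangency requires $\lambda\,y^\top u=0$. Our solutions are therefore Filippov solutions. The two notions can differ only when $x\in\mathcal S$ and $y^\top u=0$, which affects none of our results for these gains.

Let $\mathcal I$ be either of the intervals $\mathcal I_\pm$. On $\mathcal I$, let $h$ be an antiderivative of $1/\phi$, and put
$$\bar h:=\sup_{\mathcal I}h,\qquad d(s):=(1+2s)\frac{\rho(s)}{\phi(s)}>0 .$$
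The function $h$ increases strictly with $|s|$, and $\bar h=\infty$ on $\mathcal I_+$. For the gains of Example 1, $h(\sigma(x))$ agrees with the storage functions of [1] up to constants. We use the following conditions.

- **(C1)** $h(s)\to-\infty$ as $s\to0$, from both sides.
- **(C2)** $\liminf_{s\to0}\rho(s)/\phi(s)>0$.
- **(C3)** $h(s)\to+\infty$ as $s\to-\frac12$.

Condition (C1) is the divergence of $\int ds/\phi$, familiar from Osgood's uniqueness criterion [10]. Condition (C3) makes the storage a barrier at the origin.

**Proposition 1.** Every solution of (1) has the following properties.

(i) While $\sigma\in\mathcal I$,
$$-\alpha_2d(\sigma)+y^\top u\ \le\ \frac{d}{dt}h(\sigma)\ \le\ -\alpha_1d(\sigma)+y^\top u. \tag{2}$$

(ii) Under (C1), a solution that meets $\mathcal S$ remains on it.

*Proof.* (i): Since $\bar J$ is skew-symmetric,
$$\dot\sigma=-\rho(\sigma)\,x^\top QRQx+\phi(\sigma)\,y^\top u. \tag{3}$$
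Divide by $\phi(\sigma)$ and use $x^\top Qx=1+2\sigma$.

(ii): Otherwise there are $t_1<t_2$ with $\sigma(t_1)=0$ and $\sigma\in\mathcal I$ on $(t_1,t_2]$. For $t$ in this interval, (2) gives $h(\sigma(t_2))\le h(\sigma(t))+\int_{t_1}^{t_2}|y^\top u|\,d\tau$. The right side tends to $-\infty$ as $t\downarrow t_1$, a contradiction. ∎

### B. Passive Loads

A *passive load with energy $E\ge0$* is any system with input $y$ and output $-u$ such that
$$\int_0^ty^\top u\,d\tau\le E\qquad\text{for all }t\ge0. \tag{4}$$
If the load has state $z$ and storage function $W\ge0$, one can take $E=W(z(0))$. The load may be nonlinear, time-varying, lossless, or infinite-dimensional. The static loads of [1] have $E=0$.

Our necessity proofs use only the first-order linear loads
$$\dot z=-b(t)^\top y,\qquad u=b(t)z,\qquad z(0)=\sqrt{2E}, \tag{5}$$
with $b$ locally integrable. These are lossless with energy $E$, since $\frac{d}{dt}\frac12z^2=-y^\top u$. The next observation is the known modulated-interconnection, or energy-tank, construction [11], [12].

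**Proposition 2.** If a solution of (1) satisfies (4) with strict inequality for every $t$, then it solves the interconnection of (1) with a load (5).

*Proof.* Take $z(t)=\big(2E-2\int_0^ty^\top u\,d\tau\big)^{1/2}>0$ and $b=u/z$. ∎

## III. Stability Under Feedback Interconnection

A load can withdraw energy from the source and hold it at a level where little is dissipated. The relevant dissipation rate is therefore the smallest one available below a given storage level. Under (C1), define on each side of $\mathcal S$
$$\delta(g):=\inf\{d(s):s\in\mathcal I,\ h(s)\le g\},\qquad \Theta(g):=\int_{-\infty}^{g}\frac{d\gamma}{\delta(\gamma)},\qquad g<\bar h .$$
The function $\delta$ is nonincreasing. The infimum is taken between $0$ and a point of $\mathcal I$, so (C2) and the continuity of $d$ give $\delta(g)>0$. Finiteness of $\Theta(g)$ then does not depend on $g$. Our last condition is:

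- **(C4)** $\Theta$ is finite on both sides of $\mathcal S$.

Let $t_{\rm conv}\in[0,\infty]$ denote the first time at which a solution meets $\mathcal S$.

**Theorem 1.** Let $x(0)=x_0$ with $s_0:=\sigma(x_0)\in\mathcal I$, let $E\ge0$, and put $g_0:=h(s_0)+E$.

(i) Assume (C1), (C2), and $g_0<\bar h$. Under any passive load with energy $E$, every solution is bounded, is bounded away from the origin, and converges to $\mathcal S$. It lies on $\mathcal S$ for $t\ge t_{\rm conv}$, and
$$t_{\rm conv}\le\Theta(g_0)/\alpha_1. \tag{6}$$

(ii) Assume in addition that $\bar B$ has rank $n$ and $E>0$. Then the supremum of $t_{\rm conv}$ over solutions with loads (5) is at least $\Theta(g_0)/\alpha_2$. If $\Theta(g_0)=\infty$, one such solution never meets $\mathcal S$.

(iii) Assume that $\bar B$ has rank $n$ and $E>0$. If (C1) or (C2) fails on the side $\mathcal I$, or if $g_0>\bar h$, then some load (5) admits a solution that does not converge to $\mathcal S$.

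For isotropic damping, (i) and (ii) show that (6) is the exact worst case.

*Proof.* (i): As long as $\sigma\in\mathcal I$, define
$$G(t):=h(\sigma(t))+E-\int_0^ty^\top u\,d\tau .$$
By (2) and (4),
$$h(\sigma)\le G\le g_0,\qquad \dot G\le-\alpha_1d(\sigma)\le-\alpha_1\delta(G)\le-\alpha_1\delta(g_0)<0. \tag{7}$$
Hence $\sigma$ stays between $0$ and $h^{-1}(g_0)\in\mathcal I$. It can leave $\mathcal I$ only through $0$, and then it remains at $0$ by Proposition 1. This gives both bounds on $x$.

If $t_{\rm conv}=\infty$, then (7) gives $h(\sigma(t))\to-\infty$, so $\sigma(t)\to0$. Finally, for $t<t_{\rm conv}$,
$$\alpha_1t\le\int_0^t\frac{-\dot G}{\delta(G)}\,d\tau=\int_{G(t)}^{g_0}\frac{d\gamma}{\delta(\gamma)}\le\Theta(g_0),$$
which proves (6).

*A steering construction.* Let $\bar B$ have rank $n$, and let $s(t)\in\mathcal I$ be a continuous, piecewise linear path with $s(0)=s_0$. Set
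$$x(t)=\sqrt{\frac{1+2s(t)}{1+2s_0}}\;x_0,\qquad u=\frac{\bar B^\top(\bar B\bar B^\top)^{-1}}{\phi(s)}\big(\dot x-[\bar J-\rho(s)R]Qx\big). \tag{8}$$
This pair satisfies (1) with $\sigma(t)=s(t)$. By (2),
$$\int_0^ty^\top u\,d\tau\le h(s(t))-h(s_0)+C(t),\qquad C(t):=\alpha_2\int_0^td(s(\tau))\,d\tau. \tag{9}$$
We call $C$ the *cost* of the path. By Proposition 2, a load (5) produces the path provided that
$$h(s(t))+C(t)<g_0\qquad\text{for all }t. \tag{10}$$
A linear move between two points of $\mathcal I$ has arbitrarily small cost if it is fast enough. During the move, $h$ does not exceed the larger of its two endpoint values.

(ii): Fix $0<\varepsilon\le E/2$ and let $\gamma_k:=g_0-(k+2)\varepsilon$, so that $h(s_0)\le\gamma_0$. For $k\ge1$, choose $s_k\in\mathcal I$ with
$$h(s_k)\le\gamma_k,\qquad d(s_k)\le(1+\varepsilon)\delta(\gamma_k).$$
In stage $k$, move from $s_{k-1}$ to $s_k$ and wait there for the time
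$$T_k:=\frac{\varepsilon}{\alpha_2(1+\varepsilon)^2\delta(\gamma_k)} .$$
Waiting costs at most $\varepsilon/(1+\varepsilon)$, so a fast move keeps the cost of the stage below $\varepsilon$. During stage $k$ we then have $h(s)+C\le\gamma_{k-1}+k\varepsilon=g_0-\varepsilon$, and (10) holds. Since $\delta$ is nonincreasing, $\varepsilon/\delta(\gamma_k)\ge\int_{\gamma_{k+1}}^{\gamma_k}d\gamma/\delta(\gamma)$. Therefore
$$\sum_{k\ge1}T_k\ge\frac{\Theta(g_0-3\varepsilon)}{\alpha_2(1+\varepsilon)^2}.$$

If $\Theta(g_0)=\infty$, the stages fill $[0,\infty)$ and the solution never meets $\mathcal S$. Otherwise, stop after $N$ stages and continue with $u=0$. Such a continuation exists for all time by Peano's theorem, because $|\sigma|$ is then nonincreasing. It has $t_{\rm conv}\ge\sum_{k\le N}T_k$. Now let $N\to\infty$ and then $\varepsilon\to0$.

(iii): *Case 1: (C2) fails on $\mathcal I$, or $g_0>\bar h$.* We claim that there are $s_1,s_2,\ldots\in\mathcal I$ with
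$$d(s_k)\to0,\qquad \mu:=g_0-\sup_{k\ge0}h(s_k)>0 .$$
If (C2) fails, take suitable $s_k\to0$ with $|s_k|\le|s_0|$, so that $\mu=E$. If $g_0>\bar h$, then $\bar h$ is finite, so $\mathcal I=\mathcal I_-$. Were $d$ bounded below by a positive constant near $-\frac12$, boundedness of $\rho$ would give $1/|\phi(s)|\ge c/(1+2s)$ there for some $c>0$, and hence $\bar h=\infty$. So $d(s_k)\to0$ along some sequence $s_k\to-\frac12$, and $\mu\ge g_0-\bar h>0$.

Pass to a subsequence with $\alpha_2\sum_{k\ge1}d(s_k)<\mu/2$. In stage $k$, move from $s_0$ to $s_k$, wait one time unit, and move back. Make the moves so fast that their total cost is below $\mu/2$. Then (10) holds, and $\sigma(t)=s_0$ at arbitrarily large times.

*Case 2: (C1) fails on $\mathcal I$.* Now $1/|\phi|$ and $d$ are integrable between $0$ and $s_0$. A constant-speed move between these two points therefore has an integrable input (8) and satisfies (9) up to its endpoints. At a large enough speed, it costs less than $E/2$.

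Move in this way from $s_0$ to $0$. Next follow $\dot x=\bar JQx$ on $\mathcal S$ with $u=-y$, until the load has absorbed the energy $E$. This takes finite time, since the rank condition bounds $\|y\|$ away from zero on $\mathcal S$. Then move radially from the current point back to the level $s_0$.

By (9), the integral of $y^\top u$ stays below $E/2$ during this cycle and is negative at its end. Repeat the cycle forever and apply Proposition 2. ∎

**Corollary 1.** Consider all solutions of (1) with $x(0)\ne0$, under all passive loads.

(i) If (C1)–(C3) hold, they all converge to $\mathcal S$.

(ii) If (C1)–(C4) hold, they all reach $\mathcal S$ in finite time and satisfy $\dot x=\bar JQx$ from then on.

If $\bar B$ has rank $n$, both implications are equivalences.

*Proof.* Under (C3), $\bar h=\infty$ on both sides. Theorem 1(i) and Proposition 1(ii) then give both implications.

Conversely, a failure of (C1) or (C2) is covered by Theorem 1(iii). So is a failure of (C3), by taking $s_0\in\mathcal I_-$ and $E$ large. If only (C4) fails, use Theorem 1(ii). ∎

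**Remark 2.** For the damping $\rho(s)=s$ of [1], condition (C2) says that $|\phi(s)|\le c|s|$ near $0$, and this implies (C1). The linear boundary layer thus has exactly the critical order. In that case (3) bounds $|\dot\sigma|$ near $\mathcal S$ by a locally integrable multiple of $|\sigma|$, so Gronwall's inequality rules out reaching $\mathcal S$ in finite time. For $\bar B$ of rank $n$, no choice of $\phi$ alone can therefore combine convergence under all passive loads with finite-time convergence under even one of them.

## IV. Managing the Singularity

### A. Singular and Saturated Gains

With $\rho(s)=s$, both $\phi_{\rm sing}$ and $\phi_{\rm sat}$ violate (C2). If $\bar B$ has rank $n$, a lossless load with arbitrarily little energy can therefore prevent convergence from any $x_0\notin\mathcal S\cup\{0\}$. The solution built in Case 1 never touches $\mathcal S$, so this does not depend on how sliding is defined.

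Ordinary time-invariant loads can cause trouble too, whatever the rank of $\bar B$. Let $\bar J$ and $\bar B$ be constant, put $\Omega:=\bar JQ$, and consider
$$\dot z=A_Lz+B_Ly,\qquad u=-(C_Lz+D_Ly),\qquad A_L\text{ Hurwitz}. \tag{11}$$
The spectrum of $\Omega$ is imaginary, so $\Pi\Omega=A_L\Pi+B_L\bar B^\top Q$ has a unique solution $\Pi$. The desired steady states fill the set $\mathcal Z:=\{(x,\Pi x):x\in\mathcal S\}$. On $\mathcal Z$, the instantaneous power delivered to the load is
$$P(x):=x^\top Q\bar B\,(C_L\Pi+D_L\bar B^\top Q)\,x .$$

**Theorem 2.** Interconnect (1) and (11), with $\bar J,\bar B$ constant, $\rho(s)=s$, and $\phi\in\{\phi_{\rm sing},\phi_{\rm sat}\}$.

(i) If $P>0$ on $\mathcal S$, then $\mathcal Z$ is locally asymptotically stable, and solutions starting near $\mathcal Z$ reach $\mathcal S$ in finite time and stay there.

(ii) If $P(\bar x)<0$ for some $\bar x\in\mathcal S$, then $\mathcal Z$ is unstable. More precisely, there are $\Delta>0$ and a neighborhood of $(\bar x,\Pi\bar x)$ such that every solution that visits this neighborhood with $x\notin\mathcal S$ later attains $|\sigma|\ge\Delta$.

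*Proof.* The error $e:=z-\Pi x$ satisfies
$$\dot e=A_Le-\Pi(\dot x-\Omega x),\qquad -y^\top u=P(x)+y^\top C_Le .$$
Below, $c_1,\dots,c_4$ are positive constants.

(i): Choose $c\in(0,\frac12)$ and $\eta>0$ such that $y^\top u\le-\eta$ on $\mathcal N:=\{|\sigma|\le c,\ \|e\|\le c\}$. In $\mathcal N$, equations (3) and (1) give
$$\tfrac{d}{dt}|\sigma|\le-\alpha_1(1-2c)|\sigma|-\eta|\phi(\sigma)|,$$
$$\|\dot x-\Omega x\|\le c_1(|\sigma|+|\phi(\sigma)|)\le-c_2\tfrac{d}{dt}|\sigma| .$$
While the solution is in $\mathcal N$, it follows that $|\sigma|$ is nonincreasing and $\int\|\dot x-\Omega x\|\,dt\le c_2|\sigma(0)|$. Since $A_L$ is Hurwitz, $\|e(t)\|\le c_3(\|e(0)\|+|\sigma(0)|)$.

Solutions starting close to $\mathcal Z$ thus stay in $\mathcal N$, and $\mathcal Z$ is stable. Because $|\phi|$ is bounded away from zero on $0<|s|\le c$, the variable $\sigma$ vanishes in finite time. After that, $\dot e=A_Le$.

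(ii): Choose $\eta>0$ and a closed ball $\mathcal N$ of radius $c$ around $(\bar x,\Pi\bar x)$ on which $y^\top u\ge\eta$ and $\alpha_2(1+2\sigma)|\sigma|\le\eta|\phi(\sigma)|/2$. At the points of $\mathcal N$ with $x\notin\mathcal S$, the gain $|\phi(\sigma)|$ is bounded away from zero. Hence
$$\tfrac{d}{dt}|\sigma|\ge\tfrac{\eta}{2}|\phi(\sigma)|,\qquad \|(\dot x,\dot z)\|\le c_4\tfrac{d}{dt}|\sigma| .$$
A solution with $x\notin\mathcal S$ in the concentric ball of radius $c/2$ must therefore leave $\mathcal N$. It travels at least $c/2$ in doing so, and $|\sigma|$ grows by at least $\Delta:=c/(2c_4)$. ∎

### B. Linear Boundary Layer

Let $\rho(s)=s$ and $\phi=\phi_{\rm lin}$, with $M>2$ so that the layer $|\sigma|\le1/M$ excludes the origin. Conditions (C1) and (C2) hold, but (C3) does not. Take
$$h(s)=\begin{cases}M^{-2}\ln(M|s|),&0<|s|\le1/M,\\ \frac12(s^2-M^{-2}),&|s|>1/M.\end{cases}$$
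Then $\bar h=\frac18-\frac1{2M^2}$ on $\mathcal I_-$. Since $|\phi(s)|\le M^2|s|$, with equality in the layer,
$$|s|\le M^{-1}e^{M^2h(s)},\qquad d(s)\ge M^{-2}(1+2s). \tag{12}$$

**Theorem 3.** Consider (1) with $\rho(s)=s$, $\phi=\phi_{\rm lin}$, and $M>2$.

(i) Let the load satisfy $\int_0^t(y^\top u+\kappa\|y\|^2)\,d\tau\le E$ for all $t$, where $\kappa\ge0$. Let $x_0\notin\mathcal S\cup\{0\}$. If $s_0>0$, put $\nu:=1$. If $s_0<0$, assume
$$g_0=h(s_0)+E<\tfrac18-\tfrac1{2M^2} \tag{13}$$
and put $\nu:=1-2(2g_0^++M^{-2})^{1/2}>0$. Then
$$|\sigma(t)|\le\frac1M\exp\Big(M^2g_0-\alpha_1\nu t-M^2\kappa\int_0^t\|y\|^2d\tau\Big). \tag{14}$$

(ii) If, in the setting of (i), $\bar J$ is constant and $u$ grows at most polynomially, then $x(t)-e^{\bar JQt}\xi\to0$ exponentially for some $\xi\in\mathcal S$.

(iii) Let $\bar J,R,\bar B$ be $C^1$ and independent of $t$. Let the load be $\dot z=f(z,y)$, $u=-\psi(z,y)$, $z\in\mathbb R^q$, where $f$ and $\psi$ are $C^1$ and vanish at $(0,0)$. Assume that the load is input-to-state stable and that $\nabla W^\top f\le y^\top\psi$ for a $C^2$ function $W\ge0$ with $W(0)=0$. Then, without assuming (13), $\sigma(t)\to0$ exponentially for Lebesgue-almost every $(x(0),z(0))$.

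Condition (13) is automatic when $E=0$. By Theorem 1(iii), its right side cannot be increased when $\bar B$ has rank $n$.

*Proof.* (i): By Proposition 1(ii), it suffices to consider $t<t_{\rm conv}$. The bound $h(\sigma)\le g_0$ in (7) gives $1+2\sigma\ge\nu$. Integrating (2) and using the second inequality of (12),
$$h(\sigma(t))\le g_0-\alpha_1\nu M^{-2}t-\kappa\int_0^t\|y\|^2d\tau .$$
The first inequality of (12) now gives (14).

(ii): The signal $w:=\dot x-\bar JQx$ satisfies $\|w\|\le c|\sigma|(1+\|u\|)$ for a constant $c$, so it decays exponentially. The group $e^{\bar JQt}$ preserves $x^\top Qx$. The claim therefore holds with $\xi:=x_0+\int_0^\infty e^{-\bar JQt}w(t)\,dt$, which lies on $\mathcal S$ because $\sigma(t)\to0$.

(iii): The state $x$ is bounded, by (i) if it starts outside $\mathcal S$ and by Proposition 1(ii) otherwise. Input-to-state stability then bounds $z$, $u$, and $\dot x$, so solutions exist for all time. Only solutions that stay strictly inside $\mathcal S$ remain to be considered.

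For these, (2) also holds at $x=0$, where $h(\sigma(x))$ is smooth. With $E=W(z(0))$, we get $\dot G\le-\alpha_1M^{-2}x^\top Qx$. If $x\notin L^2$, then $G\to-\infty$, and (i) applies from a later initial time $t_1$, with $G(t_1)$ in place of $g_0$. If $x\in L^2$, Barbalat's lemma gives $x\to0$, and input-to-state stability gives $z\to0$ [13]. It remains to show that the initial states attracted to $(0,0)$ form a null set.

Let a subscript $0$ denote evaluation at $x=0$, and let $W_0:=\nabla^2W(0)\succeq0$. The linearized source is
$$\dot x=(\bar J_0+\tfrac12R_0)Qx-2\bar B_0u,\qquad y=\bar B_0^\top Qx .$$
The second-order terms of $\nabla W^\top f\le y^\top\psi$ show that the linearized load satisfies $z^\top W_0\dot z\le-y^\top u$. Along the linearized closed loop, the Chetaev function $V:=\frac14x^\top Qx-\frac12z^\top W_0z$ thus obeys
$$\dot V\ge\tfrac14x^\top QR_0Qx\ge\alpha_1V .$$
Every linearized solution starting at $(x,0)$ with $x\ne0$ grows exponentially. The center-stable subspace therefore has dimension at most $q$.

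We now use the center-stable manifold theorem [14, Thm. III.7]. For a $C^1$ flow, it places all points whose forward orbits remain sufficiently close to an equilibrium on a Lipschitz manifold with the dimension of the center-stable subspace. Every initial state attracted to $(0,0)$ lies in a preimage of this manifold under the flow at some integer time. The closed-loop vector field is locally Lipschitz, so these countably many preimages are null sets. ∎

**Remark 3.** Estimate (14) gives a dynamic-load counterpart of the bound $t_{\rm conv}\le H(x_0)/\eta$ in [1, Prop. 3]. Let $\kappa>0$, let $\bar B$ be constant of rank $n$, and let $M\ge1/|s_0|$. Then (13) reads $H(x_0)+E<\frac18$, and $\nu$ does not depend on $M$. With $\eta:=\kappa\nu\lambda_{\min}(Q^{1/2}\bar B\bar B^\top Q^{1/2})$,
$$|\sigma(t)|\le M^{-1}e^{-M^2\eta(t-t_c)},\qquad t_c:=\frac{H(x_0)+E}{\eta}.$$
The state thus remains in the layer after a time that is independent of $M$.

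### C. A Continuous Finite-Time Source

Corollary 1 shows that the linear boundary layer lacks (C3) and (C4). We obtain (C3) by letting the input gain vanish at the origin. We obtain (C4) by adding a square-root damping term, a standard device in finite-time stability [15]. For $M>2$ and $0<\nu_0\le1-2/M$, set
$$\phi(s)=\min\Big\{1,\frac{1+2s}{\nu_0}\Big\}\phi_{\rm lin}(s),\qquad \rho(s)=s+\sqrt{|s|}\,\operatorname{sign}s. \tag{15}$$
The resulting vector field is continuous. Normalize $h$ by $h(\pm1/M)=0$.

**Theorem 4.** Consider (1) with the gains (15), any input matrix $\bar B$, and any passive load with energy $E$. Every solution with $x_0\notin\mathcal S\cup\{0\}$ reaches $\mathcal S$ at a time
$$t_{\rm conv}\le\frac{2}{\alpha_1\nu_0}\ln\Big(1+M^{-1/2}e^{M^2(h(s_0)+E)/2}\Big).$$
From then on, it remains on $\mathcal S$ and satisfies $\dot x=\bar JQx$.

*Proof.* We have $|\phi(s)|\le M^2|s|$, with equality for $|s|\le1/M$. This gives (C1) and the first inequality of (12). The bound $|\phi(s)|\le M(1+2s)/\nu_0$ gives (C3). Moreover,
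$$d(s)=\max\{1+2s,\nu_0\}\frac{\rho(s)}{\phi_{\rm lin}(s)}\ge\frac{\nu_0}{M^2}\big(1+|s|^{-1/2}\big),$$
which gives (C2). Together with the first inequality of (12), it also gives $\delta(g)\ge\nu_0M^{-2}(1+M^{1/2}e^{-M^2g/2})$. Integrating,
$$\Theta(g_0)\le\frac{2}{\nu_0}\ln\big(1+M^{-1/2}e^{M^2g_0/2}\big).$$
Apply Theorem 1(i). ∎

## V. Examples

Both examples use the data of [1, Sec. V], namely $n=2$, $Q=I$, $R=rI$ with $r>0$, $\bar B=(1,0)^\top$, and $M=3$.

**Example 2 (Frequency Tracking with a Reactive Load).** Let $\bar J=\left[\begin{smallmatrix}0&-\omega_0\\ \omega_0&0\end{smallmatrix}\right]$, and let (11) have transfer function $K$ from $y$ to $-u$. At $x=(\cos\theta,\sin\theta)$,
$$P(x)=\tfrac12\operatorname{Re}K(j\omega_0)+\tfrac12|K(j\omega_0)|\cos\big(2\theta+\arg K(j\omega_0)\big).$$
This takes negative values whenever $K(j\omega_0)$ is not real. By Theorem 2, every such load destabilizes the steady state of the singular and saturated systems. A resistor in series with any inductor is enough.

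For the same resistor and inductor, Theorem 3 shows that the linear boundary layer converges exponentially to a sinusoid of unit amplitude and frequency $\omega_0$, from almost every initial state. This holds for every $M>2$. Under dynamic loads, the boundary layer and the singular system therefore differ qualitatively, however thin the layer is.

**Example 3 (Phase Tracking with a Dynamic Load).** In [1, Ex. 3], the linear boundary layer feeds the stable positive real load $K(s)=(s+3)/(s+2)^2$. The frequency $\omega_0$ in $\bar J$ is replaced by $\omega_0+k_pe+k_ix_i$, where
$$e=\theta_{\rm ref}-\theta,\qquad \dot x_i=e,\qquad k_p,k_i>0 .$$
We take $\theta$ to be a continuous argument of $x_1+jx_2$. Convergence was observed there by simulation, and we can now prove it.

Let $x_0$ lie outside $\mathcal S$, or let $x_0\ne0$ lie inside with $h(s_0)+E<5/72$. The latter inequality always holds if the load starts at rest. The proof of Theorem 3(i) uses no property of $\bar J$ other than skew-symmetry along the solution. Hence $\|x\|^2\ge\nu$ and $\sigma\to0$ exponentially. The input $u$ is bounded, because $K$ is stable. With $\tilde x_i:=x_i+\omega_0/k_i$,
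$$\dot e=-k_pe-k_i\tilde x_i+\phi_{\rm lin}(\sigma)\frac{x_2u}{\|x\|^2},\qquad \dot{\tilde x}_i=e .$$
This is a Hurwitz linear system with an exponentially decaying input. Thus $x(t)\to(\cos\theta_{\rm ref},\sin\theta_{\rm ref})$ exponentially, for all $r,k_p,k_i>0$. The excursions from $\mathcal S$ are bounded by (14).

## VI. Conclusions

A source of the form (1) converges under every passive load if its storage tends to $-\infty$ at the ellipsoid and to $+\infty$ at the origin, and if its dissipation rate stays bounded away from zero near the ellipsoid. One further integral condition gives finite-time convergence. For input matrices of full row rank, all these conditions are necessary. Among the three systems of [1], only the cyclo-passive one meets the conditions at the ellipsoid, and the gains (15) meet all of them.

Three questions remain open: necessity for input matrices of lower rank, the global behavior of the singular system when $P>0$, and networks of several sources, in which one source can pass unlimited energy to another.
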